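# Hidden dissipation in the variational Wasserstein gradient flow

Claude

*Autonomous unpublished manuscript*

**Abstract.** The variational Wasserstein gradient flow of Fan, Zhang, Taghvaei and Chen runs the JKO scheme on a lower bound for the KL divergence, obtained by restricting a discriminator to a class of neural networks. Lowering a lower bound need not lower the divergence, and we ask when it does. The answer depends on a symmetry of the class. For a standard Gaussian target, a smooth network with a trainable first layer never increases the true divergence, at any width, depth or step size. Every non-affine network with frozen hidden layers can increase it. For convex classes we give a necessary and sufficient condition. The same mechanism keeps the discriminator's error from accumulating. For log-Lipschitz perturbations of the Gaussian, the iterates follow the Fokker–Planck flow with relative entropy error $O(\varepsilon+1/m+a)$, where $\varepsilon$ is a squared approximation error, $m$ is the width and $a$ is the step size. The step size can therefore tend to zero with the network fixed. Approximation power alone cannot give such a bound: one extra unit that cannot be translated can freeze the scheme forever.

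## 1 Introduction

The Fokker–Planck equation is the Wasserstein gradient flow of the KL divergence, and the JKO scheme is its implicit time discretization (Jordan et al., 1998). Running the scheme on samples is difficult because the objective depends on a density. Fan et al. (2022) remove this difficulty by writing the divergence as a supremum over discriminators and restricting the supremum to neural networks.

Their scheme thus decreases a *lower bound* on the divergence. The gap can be infinite: the bound is finite, and can be small, on empirical measures. Nothing in the objective appears to stop the iterates from forming clusters too fine for the discriminator to see. Moreover, the discriminator is biased at every step, and the number of steps grows as the step size shrinks. This leads to our question.

> For which discriminator classes does the scheme decrease the true divergence, and what does it compute when the step size tends to zero with the class fixed?

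Our starting point is that an optimal network cannot be improved by shifting its first-layer biases at random. Averaging over such shifts produces a Laplacian, and the Laplacian of the discriminator governs the change of the true entropy in a JKO step.

The paper makes three contributions.

i) We prove a dissipation inequality for the true entropy, valid at every step size, for networks with a trainable first layer (Theorem 4.1). For a Gaussian target, we characterize the convex classes that dissipate at every output scale (Theorem 4.2).

ii) We bound the relative entropy between the iterates and the Fokker–Planck flow for networks of finite width (Theorem 4.3). No negative power of the step size appears, and the constants multiplying the discriminator errors do not involve the dimension. Convergence follows for every initial law of finite entropy (Corollary 4.4).

iii) We show that both conclusions fail without the symmetry, even for a larger class (Propositions 5.1 and 5.2).

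**Related works:** Fan et al. (2022) bound the error of the surrogate objective and analyze the iterates in a Gaussian example whose exact discriminator lies in the class. Caucheteux et al. (2026) relate the scheme to other adversarial JKO methods. Arora et al. (2017) observed that small networks cannot detect a lack of diversity.

The theory of inexact JKO schemes treats each step as a perturbation of the exact one. Di Marino et al. (2025) require summable errors, and Fleißner (2019) requires the perturbation of the energy to vanish fast enough relative to the step. A fixed discriminator provides neither. Cheng et al. (2024) assume a small residual in the exact first-order condition, which involves the unknown score of the iterate. Our assumptions concern only the class and the limiting PDE. Flows with kernel or Lipschitz discriminators were studied by Glaser et al. (2021), Gu et al. (2022) and Stein et al. (2024). Their inner problems are concave, unlike those of finite networks.

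Several of our tools have precedents. Estimating one functional along the JKO scheme of another is the flow interchange of Matthes et al. (2009). Entropy serves as a second Lyapunov function for mollified energies in Lions and Mas-Gallic (2001) and Carrillo et al. (2024). The statement closest to Theorem 4.1 appears in the proof of Lemma G.1 of arXiv:2612.35692, where the KL divergence to a Gaussian decreases along the flow of a smoothed KL divergence. In these works the smoothing is built into the energy, whereas here it comes from optimality of the network. Data processing for restricted divergences is treated by Birrell et al. (2022). The near-convexity of wide networks goes back to Maurey and Barron (Barron, 1993). Adding a relative entropy to a modulated energy is the idea of Bresch et al. (2019), and pinning by small oscillations is that of Abeyaratne et al. (1996).

## 2 Background

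### 2.1 Optimization problem

Let $\mu=\mathcal N(0,I_n)$. The goal is to minimize the KL divergence $\mathcal D(P\|Q)$ for a target probability measure $Q=e^{-U}\mu$. We assume that $U$ is smooth with bounded derivatives of every positive order, and set $\ell=\|\nabla U\|_\infty$. Examples include finite Gaussian mixtures with identity covariances and logistic regression posteriors with prior $\mu$.

We write $H(P)=\mathcal D(P\|\mu)$ and $\operatorname{Ent}(P)=\int p\log p\,dx$, where $p=dP/dx$. The initial law always satisfies $H(P_0)<\infty$, so it has a density and a finite second moment. We use the Donsker–Varadhan formula
$$\mathcal D(P\|\nu)=\sup_\varphi\{\mathbb E_P\varphi-\log\mathbb E_\nu e^\varphi\},\tag{1}$$
in which the supremum may be restricted to $C_c^\infty$.

### 2.2 Wasserstein gradient flow

Let $L=\Delta-x\cdot\nabla$ be the generator of the Ornstein–Uhlenbeck semigroup
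$$S_s\varphi(x)=\mathbb E\,\varphi\big(e^{-s}x+\sqrt{1-e^{-2s}}\,\xi\big),\qquad \xi\sim\mu .$$
The gradient flow of $\mathcal D(\cdot\|Q)$ is the Fokker–Planck equation. For $\rho_t=e^{g_t}\mu$ it reads
$$\partial_tg=L(g+U)+\nabla g\cdot\nabla(g+U).\tag{2}$$

We use three standard facts about an $R$-Lipschitz function $h$ (Bakry et al., 2014). With $\nu\propto e^h\mu$, and $\varphi\in C^2$ having bounded first and second derivatives,
$$\mathbb E_\nu L\varphi=-\mathbb E_\nu[\nabla\varphi\cdot\nabla h],\qquad \log\mathbb E_\mu e^{h}\le\mathbb E_\mu h+\tfrac12R^2,\qquad W_2(\nu,\mu)\le R.\tag{3}$$
The last one combines the Talagrand and logarithmic Sobolev inequalities.

### 2.3 Variational JKO scheme

In Corollary 3.3 of Fan et al. (2022), write the positive dual function as $e^h$ and optimize the additive constant in $h$. Restricting $h$ to a class $\mathcal H$ then replaces $\mathcal D(P\|Q)$ by $F(P)+\mathbb E_PU$, where
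$$F(P)=\sup_{h\in\mathcal H}J(h,P),\qquad J(h,P)=\mathbb E_Ph-\log\mathbb E_\mu e^h .$$
By (1), $F\le H$. The scheme with step size $a$ is
$$P_{k+1}=\operatorname*{arg\,min}_P\ \frac1{2a}W_2^2(P,P_k)+F(P)+\mathbb E_PU.\tag{4}$$
We take expectations and optimizations to be exact, so that only the discriminator class and the time step cause error.

## 3 Discriminators and one JKO step

### 3.1 Parametrization of $h$

Given a nonempty family $\Phi$ of *units*, the class of width $m$ is
$$\mathcal H=\Big\{\frac1m\sum_{j=1}^m\phi_j:\ \phi_j\in\Phi\Big\}.$$
Additive constants do not affect $J$ and are always allowed.

We call $\Phi$ **regular** if its elements are $C^2$, with uniformly bounded gradients and Hessians and uniformly Lipschitz Hessians. Let $R$ be the bound on the gradients. We replace a regular family by its closure in $C^2_{\rm loc}$, which does not change $F$. Then $\Phi$, $\mathcal H$ and the closed convex hull $\operatorname{co}\Phi$ are compact modulo constants.

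We call $\Phi$ **movable** if
$$\phi(\theta\,\cdot+z)\in\Phi\qquad\text{for all }\phi\in\Phi,\ \theta\in(0,1],\ z\in\mathbb R^n .$$
Consider feedforward networks of any fixed architecture with first layer $x\mapsto Wx+b$, norm-bounded weights, free biases, and tanh or softplus activations. They form a regular family. It is movable because $(W,b)$ can be replaced by $(\theta W,b+Wz)$. A unit may thus be one neuron or an entire deep network, and $m=1$ is allowed.

### 3.2 Structure of one step

Let $K=\{h\in\mathcal H:\mathbb E_\mu e^h=1\}$, so that $F(P)=\max_{h\in K}\mathbb E_Ph$. We call the maximizers *optimal for $P$*. There may be several, and the scheme moves along an average of them.

**Lemma 3.1.** *Let $K$ be any compact subset of $C^2_{\rm loc}$ with uniformly bounded gradients and Hessians, and let $F(P)=\max_{h\in K}\mathbb E_Ph$. If $H(P_k)<\infty$, then (4) has a unique minimizer $P=P_{k+1}$. There is a probability measure $\pi$ on the discriminators optimal for $P$ such that, with $\bar h=\int h\,d\pi$ and $\psi=\bar h+U$:*

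1. *(implicit step) $P=T\sharp P_k$, where $x=T(x)+a\nabla\psi(T(x))$;*
2. *(entropy) $I+a\nabla^2\psi\succ0$ holds $P$-a.e., and*
$$\operatorname{Ent}(P)=\operatorname{Ent}(P_k)+\mathbb E_P\log\det(I+a\nabla^2\psi).$$

*In particular,*
$$\operatorname{Ent}(P)\le\operatorname{Ent}(P_k)+a\,\mathbb E_P\Delta\psi,\qquad H(P)\le H(P_k)+a\,\mathbb E_PL\psi.\tag{5}$$

### 3.3 Optimal discriminators

For $h\in K$, the measure $\hat P_h=e^h\mu$ is the discriminator's estimate of $P$. Put
$$I(h)=\mathbb E_{\hat P_h}|\nabla h|^2,\qquad\langle\varphi\rangle_h=\mathbb E_P\varphi-\mathbb E_{\hat P_h}\varphi,\qquad\kappa=\frac{2R^2(1+R)^2}m .$$

**Lemma 3.2.** *Let $\Phi$ be regular and movable, let $P$ have a finite second moment, and let $h$ be optimal for $P$. Then:*

1. *(diffusion inequalities) $\mathbb E_PLh\le0$ and $\langle Lh\rangle_h\le R^2/m$;*
2. *(moment inequality) $\langle q-h\rangle_h\le\kappa$ for every $q\in\operatorname{co}\Phi$.*

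*If instead $\Phi$ is regular and convex, and $S_s\Phi\subset\Phi$ for all $s\ge0$, both parts hold with $1/m$ replaced by $0$.*

Part (1) is the key estimate. The function $Lh$ need not be close to the class, so moment matching says nothing about it. It nevertheless satisfies a one-sided bound, on the side that (5) requires.

## 4 Theoretical results

### 4.1 Dissipation of the true divergence

By (3), $\mathbb E_{\hat P_h}Lh=-I(h)$. Inserting Lemma 3.2(1) into (5) gives our first result.

**Theorem 4.1.** *Let $\Phi$ be regular and movable. For every $m\ge1$ and $a>0$, with $\pi$ as in Lemma 3.1,*
$$H(P_{k+1})\le H(P_k)+a\,\mathbb E_{P_{k+1}}LU-a\int\Big(I(h)-\frac{R^2}m\Big)_+d\pi(h).$$
*In particular, if $Q=\mu$, then $\mathcal D(P_k\|Q)$ is nonincreasing in $k$.*

No approximation property is assumed. When $Q=\mu$, the exact flow dissipates the Fisher information of the current law. The scheme dissipates at least the Fisher information of the discriminator's estimate of that law, up to $R^2/m$.

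For convex classes, where $m$ plays no role, the symmetry that is needed can be identified exactly.

**Theorem 4.2.** *Let $Q=\mu$, and let $\Phi$ be regular and convex. The following are equivalent.*

1. *(monotonicity) For every $\beta\in(0,1]$, every $a>0$ and every $P_0$, the scheme with class $\beta\Phi$ satisfies $\mathcal D(P_1\|Q)\le\mathcal D(P_0\|Q)$.*
2. *(invariance) $S_s\Phi\subset\Phi$ for all $s\ge0$.*

### 4.2 Convergence to the Fokker–Planck flow

We return to a general target $Q$. A probability solution $\rho_t=e^{g_t}\mu$ of (2) on $[0,\tau]$ is *tame* if $g$ is $C^2$ in $(t,x)$, $|\nabla g|\le G$, $\nabla^2g$ is bounded, and $|\partial_t\nabla g|+|\partial_t^2g|=O(1+|x|^2)$. We measure approximation by
$$\operatorname{err}_t(\varphi)=\inf_{q\in\operatorname{co}\Phi}\ \tfrac12\Big[\log\mathbb E_{\rho_t}e^{2(\varphi-q)}+\log\mathbb E_{\rho_t}e^{-2(\varphi-q)}\Big].$$
This is a squared error that involves no derivatives of $q$. By Hoeffding's lemma, $\|\varphi-q\|_\infty\le\delta$ implies $\operatorname{err}_t(\varphi)\le2\delta^2$. Set
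$$u_t=Lg_t+\partial_tg_t,\qquad\varepsilon=\sup_{t\le\tau}\max\{\operatorname{err}_t(g_t),\operatorname{err}_t(g_t-u_t)\}.\tag{6}$$

**Theorem 4.3.** *Let $\Phi$ be regular and movable, let $\rho$ be tame, and let $\lambda=1+12\ell^2$. If $a\le1/(2\lambda)$ and $ka\le\tau$, then*
$$\mathcal D(P_k\|\rho_{ka})\le2e^{2\lambda\tau}\Big[2\mathcal D(P_0\|\rho_0)+\varepsilon+\frac{4(1+R+G)^6}m+Ca\Big],$$
*where $C$ does not depend on $a$ or $m$. For regular convex families with $S_s\Phi\subset\Phi$, the bound holds without the term in $1/m$.*

The discriminator errs at each of the $\tau/a$ steps, yet its total contribution is independent of $a$. One network therefore serves for all small step sizes. The conclusion is also in relative entropy, although the objective $F$ is continuous in $W_2$ and cannot see fine clustering.

The exponent $\lambda$ depends on neither the network nor the solution. This lets us remove all smoothness assumptions on the initial law. Let $\|\varphi\|_*=\sup_x|\varphi(x)|/(1+|x|^2)$. Call a sequence $(\Phi_j)$ *universal* if the $\|\cdot\|_*$-distance from each $\varphi\in C_c^\infty$ to $\operatorname{co}\Phi_j$ tends to zero.

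**Corollary 4.4.** *Let $(\Phi_j)$ be a universal sequence of regular movable families, with gradient bounds $R_j$ and widths $m_j$ satisfying $(1+R_j)^6/m_j\to0$. Let $\rho$ be the Fokker–Planck flow from any $P_0$ with $H(P_0)<\infty$. Then, for every $\tau$, the iterates $P_k^{j,a}$ satisfy*
$$\lim_{j\to\infty}\ \limsup_{a\to0}\ \max_{ka\le\tau}\ \|P_k^{j,a}-\rho_{ka}\|_{\rm TV}=0 .$$

In Theorem 4.3, the Hessians of the units enter only through $C$. At the price of a different exponent they can be removed altogether, which admits ReLU networks.

**Proposition 4.5.** *Let $\Phi$ be any movable family of $R$-Lipschitz functions, and let $\rho$ be tame. Define $\varepsilon$ by (6) with $u_t=Lg_t$, and let $\lambda'=2+8G(R+2G)$. If $a\le1/(2\lambda')$ and $ka\le\tau$, then*
$$\mathcal D(P_k\|\rho_{ka})\le e^{2\lambda'\tau}\big[\mathcal D(P_0\|\rho_0)+\varepsilon+\kappa+C'a\big],$$
*where $C'$ is independent of $a$ and $m$ and depends on $\Phi$ only through $R$.*

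## 5 Examples

### 5.1 Two-layer networks

Let $\sigma$ be tanh or softplus, and let
$$\Phi_B=\{\alpha\,\sigma(w\cdot x+b):|\alpha|\le B,\ |w|\le B,\ b\in\mathbb R\}.$$
This family is regular and movable, with $R=B^2$.

It is universal as $B\to\infty$. Indeed, for bounded nonconstant $\sigma$, a finite signed measure annihilating every $\sigma(w\cdot x+b)$ is zero (Hornik, 1991, Theorem 5). For softplus, apply this to $\sigma(\cdot+1)-\sigma$. By Hahn–Banach, the span of the units is $\|\cdot\|_*$-dense among continuous functions that are $o(|x|^2)$.

Corollary 4.4 therefore applies to ordinary two-layer networks whenever $B\to\infty$ and $B^{12}/m\to0$.

### 5.2 Frozen hidden layers

If only the output layer is trained, monotonicity is lost unless the network is affine.

**Proposition 5.1.** *Let $Q=\mu$ and $\mathcal H=\{\sum_{i=1}^Nc_i\phi_i:|c_i|\le B\}$, where $B>0$ and the $\phi_i$ form a regular family and are not all affine. Then there is a $P_0$ such that $\mathcal D(P_1\|Q)>\mathcal D(P_0\|Q)$ for all sufficiently small $a$.*

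### 5.3 One frozen unit

The next example shows that the scheme can fail completely.

**Proposition 5.2.** *Suppose that $\log(dP_0/d\mu)$ has no Lipschitz version, as for $P_0=\mathcal N(0,16I_n)$. For every regular $\Phi$ and $\delta>0$, there are a smooth function $\phi_*$ with bounded derivatives and a number $a_0>0$ such that the scheme with units $\Phi\cup\{\phi_*\}$ satisfies*
$$W_2(P_k,P_0)\le\delta\qquad\text{for all }k\ge0,\ m\ge1,\ a\le a_0 .$$

Apply this to each $\Phi_j$ in Corollary 4.4, with $\delta=1/j$ and $m_j$ large enough for the new gradient bound. The extra unit can only bring the surrogate closer to the true divergence, and every hypothesis except movability still holds. Yet the limit is now the constant curve $P_0$. Adding all the functions $\phi_*(\theta\,\cdot+z)$ as well restores convergence to the Fokker–Planck flow.

### 5.4 Other $f$-divergences

Fan et al. (2022) report that their Jensen–Shannon model is less prone to mode collapse than a GAN. For smooth targets, our mechanism rules out collapse onto a singular law in finite time, for every $f$. Recall their surrogate
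$$D_f^{\mathcal H}(P\|Q)=\sup_{h\in\mathcal H}\{\mathbb E_Ph-\mathbb E_Qf^*(h)\}.$$
In this subsection additive constants are not free.

**Proposition 5.3.** *Let $Q$ be any probability density with $\Delta Q\in L^1$. Let $\mathcal H$ be regular and closed under translations. Suppose its elements take values in a compact interval on which $f^*$ is continuous and $|f^*|\le B$. Then the JKO iterates of $D_f^{\mathcal H}(\cdot\|Q)$ satisfy*
$$\operatorname{Ent}(P_k)\le\operatorname{Ent}(P_0)+ka\,B\,\|\Delta Q\|_{L^1}.$$

The bound does not depend on the size or the Lipschitz constant of the discriminator.

## 6 Conclusion

A trainable first layer gives the variational JKO scheme control of an entropy that it never evaluates. This control makes the scheme stable as the step size vanishes, which universal approximation alone does not.

Our analysis assumes exact optimization and expectations and a fixed Gaussian reference. The error bounds concern the KL divergence on finite time intervals. We have not determined whether the rate $1/m$ is optimal, or whether Corollary 4.4 can fail for a movable deep network with $m=1$.

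## A Proofs

Sections A.1–A.2 prove the two lemmas. Sections A.3–A.6 prove the remaining results of Section 4, and Sections A.7–A.9 treat the examples.

### A.1 Proof of Lemma 3.1

For a probability measure $\pi$ on $K$, let $\psi_\pi=U+\int h\,d\pi$ and
$$e_\pi(x)=\min_y\Big\{\frac{|x-y|^2}{2a}+\psi_\pi(y)\Big\}.$$
Every minimizer satisfies $x=y+a\nabla\psi_\pi(y)$ and $I+a\nabla^2\psi_\pi(y)\succeq0$. In particular, $|x-y|$ is bounded uniformly in $x$ and $\pi$. Hence $\pi\mapsto\mathbb E_{P_k}e_\pi$ is weakly continuous. Fix a maximizer $\pi$ and write $\psi=\psi_\pi$.

The function $e_\pi$ is Lipschitz. On its set of differentiability $\Omega$, which has full Lebesgue measure, the minimizer is unique and equals $T(x)=x-a\nabla e_\pi(x)$. Put $P=T\sharp P_k$.

Let $h\in K$ and $\pi_s=(1-s)\pi+s\delta_h$. If $y_s$ attains $e_{\pi_s}(x)$, then
$$e_{\pi_s}(x)-e_\pi(x)\ge s\,(h-\bar h)(y_s).$$
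For $x\in\Omega$, uniqueness gives $y_s\to T(x)$ as $s\to0$. Since $|(h-\bar h)(y_s)|\le C(1+|x|)$, Fatou's lemma and the maximality of $\pi$ give $\mathbb E_P(h-\bar h)\le0$. Thus $F(P)=\mathbb E_P\bar h$, and $\pi$ is carried by discriminators optimal for $P$.

For any $P'$,
$$\frac{W_2^2(P',P_k)}{2a}+F(P')+\mathbb E_{P'}U\ \ge\ \frac{W_2^2(P',P_k)}{2a}+\mathbb E_{P'}\psi\ \ge\ \mathbb E_{P_k}e_\pi .$$
Both inequalities are equalities at $P'=P$. Equality in the second forces the optimal coupling onto the graph of $T$. This proves uniqueness and part (1).

The $C^1$ map $\Sigma=\mathrm{id}+a\nabla\psi$ inverts $T$ on the Borel set $T(\Omega)$. By the area formula, $P$ has density
$$p=\mathbf 1_{T(\Omega)}\,(p_k\circ\Sigma)\det\nabla\Sigma .$$
Taking logarithms and using $\Sigma\sharp P=P_k$ proves part (2). Finally, (5) follows from $\log\det(I+M)\le\operatorname{tr}M$ and
$$\tfrac12\mathbb E_P|y|^2-\tfrac12\mathbb E_{P_k}|x|^2=-a\,\mathbb E_P[y\cdot\nabla\psi]-\tfrac{a^2}2\mathbb E_P|\nabla\psi|^2.\tag{7}$$
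∎

### A.2 Proof of Lemma 3.2

Write $h=\frac1m\sum_j\phi_j$, with $\mathbb E_\mu e^h=1$.

**Part (1).** For standard Gaussian vectors $\xi_1,\dots,\xi_m$ with any joint law, put
$$\tilde h(x)=\frac1m\sum_j\phi_j\big(e^{-s}x+\sqrt{1-e^{-2s}}\,\xi_j\big).$$
By movability $\tilde h\in\mathcal H$, so $J(\tilde h,P)\le\mathbb E_Ph$. Averaging over $\xi$ and applying Jensen's inequality gives
$$\mathbb E_P[S_sh-h]\le\log\mathbb E_\mu\mathbb E_\xi e^{\tilde h}.\tag{8}$$
By Itô's formula, $(S_sh-h)/s\to Lh$ pointwise as $s\to0$, with a dominating function $C(1+|x|)$.

First take all the $\xi_j$ equal. Invariance of $\mu$ makes the right side of (8) zero, so $\mathbb E_PLh\le0$.

Next take the $\xi_j$ independent. As a function of $(\xi_1,\dots,\xi_m)$, the value $\tilde h(x)$ has mean $S_sh(x)$ and Lipschitz constant at most $R\sqrt{2s/m}$. By the concentration bound in (3), the right side of (8) is at most
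$$\log\mathbb E_\mu e^{S_sh}+sR^2/m .$$
Dividing by $s$ and letting $s\to0$ gives $\mathbb E_PLh\le\mathbb E_{\hat P_h}Lh+R^2/m$.

**Part (2).** Let $\phi\in\Phi$ and $\zeta=(\phi-\phi_j)/m$. Since $h+\zeta\in\mathcal H$, optimality gives
$$\mathbb E_P\zeta\le\log\mathbb E_{\hat P_h}e^\zeta=\mathbb E_{\hat P_h}\zeta+\int_0^1(1-s)\operatorname{Var}_{\nu_s}\zeta\,ds,\qquad\nu_s\propto e^{h+s\zeta}\mu .$$
The function $h+s\zeta$ is $R$-Lipschitz, so $W_2(\nu_s,\mu)\le R$. The function $\zeta$ is $2R/m$-Lipschitz. An optimal coupling and the Gaussian Poincaré inequality therefore give
$$(\operatorname{Var}_{\nu_s}\zeta)^{1/2}\le(\operatorname{Var}_\mu\zeta)^{1/2}+\frac{2R}mW_2(\nu_s,\mu)\le\frac{2R(1+R)}m .$$
Hence $\langle\phi-\phi_j\rangle_h\le\kappa$. Average over $j$, then take convex combinations and limits in $\phi$.

**Convex invariant families.** Differentiate the inequalities $J(S_sh,P)\le J(h,P)$ and $J(h+s(q-h),P)\le J(h,P)$ at $s=0$. ∎

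### A.3 Proof of Theorem 4.2

If $\Phi$ is invariant, so is $\beta\Phi$. Monotonicity then follows from Lemma 3.2 and (5).

For the converse, fix $\beta$ and write $F_\beta$ for the surrogate with class $\beta\Phi$. Since $J(\cdot,P)$ is strictly concave modulo constants, the optimal discriminator $h_P$ is unique. By compactness, $P\mapsto h_P$ is continuous from $W_2$ to $C^2_{\rm loc}$.

Lemma 3.1(2) and (7) give
$$H(P_1)-H(P_0)=a\,\mathbb E_{P_1}Lh_{P_1}+O(a^2).$$
Since $W_2(P_1,P_0)\le aR$, we obtain, for any regular convex class,
$$\lim_{a\to0}\frac{H(P_1)-H(P_0)}a=\mathbb E_{P_0}Lh_{P_0}.\tag{9}$$
Monotonicity thus implies $\mathbb E_PLh_P\le0$ whenever $H(P)<\infty$.

Let $P^s$ be the Ornstein–Uhlenbeck evolution of such a $P$. It also has finite entropy. The function $s\mapsto F_\beta(P^s)$ is locally Lipschitz. At each $s>0$ it is touched from below by $r\mapsto\mathbb E_{P^r}h_{P^s}$. Its derivative is therefore $\mathbb E_{P^s}Lh_{P^s}\le0$ almost everywhere, and
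$$F_\beta(P^s)\le F_\beta(P).$$

Normalize the elements of $\Phi$ by $\mathbb E_\mu\phi=0$. Then $0\le\log\mathbb E_\mu e^{\beta\phi}\le\beta^2R^2/2$. Dividing the last inequality by $\beta$ and letting $\beta\to0$ gives
$$\sup_{\phi\in\Phi}\mathbb E_PS_s\phi\le\sup_{\phi\in\Phi}\mathbb E_P\phi .$$
Take $P=(1+\delta\chi)\mu$, with $\chi$ bounded and of mean zero and $\delta>0$ small. Then
$$\sup_{\phi\in\Phi}\mathbb E_\mu[\chi S_s\phi]\le\sup_{\phi\in\Phi}\mathbb E_\mu[\chi\phi].$$
The normalized family is compact and convex in the mean-zero subspace of $L^2(\mu)$. The inequality extends by density to every $\chi$ in that subspace. Hahn–Banach separation now gives $S_s\phi\in\Phi$. ∎

### A.4 Proof of Theorem 4.3

In the convex invariant case, read $\kappa=0$ and $R^2/m=0$ throughout. Define
$$D_k=\mathcal D(P_k\|\rho_{ka}),\qquad M_k=F(P_k)-\mathbb E_{P_k}g_{ka},\qquad Z_k=D_k+M_k+\kappa+\varepsilon .$$
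Since $F\le H$, we have $M_k\le D_k$. Unmarked norms are those of $L^2(\mu)$.

**Step 1: what $Z$ controls.** Fix an index and omit it. Let $h$ be optimal for $P$, and put
$$w_h=h-g,\qquad\hat D=\mathcal D(\hat P_h\|\rho),\qquad r=\sqrt{dP/d\mu},\qquad r_h=e^{h/2}.$$
Then $\langle w_h\rangle_h=M-\hat D$.

Let $\varphi\in\{g,g-u\}$ and $q\in\operatorname{co}\Phi$. Apply (1), with reference $\rho$, to $2(\varphi-q)$ under $P$ and to $-2(\varphi-q)$ under $\hat P_h$. Adding Lemma 3.2(2) and taking the infimum over $q$ gives
$$\langle\varphi-h\rangle_h\le\kappa+\varepsilon+\tfrac12(D+\hat D).$$
The two choices of $\varphi$ yield, respectively,
$$D+\hat D\le2Z,\qquad-\langle u\rangle_h\le Z.\tag{10}$$

If $h'$ is also optimal, then $\mathbb E_P(h'-h)=0$. Lemma 3.2(2) with $q=h'$ then reads $\mathcal D(\hat P_h\|\hat P_{h'})\le\kappa$. The squared $L^2$ distance between square roots of densities is at most their KL divergence. Hence
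$$\|r-r_h\|^2\le2(D+\hat D)\le4Z,\qquad\|r_h-r_{h'}\|^2\le\kappa.\tag{11}$$

**Step 2: one step of the scheme.** Let $P=P_{k+1}$ and $g=g_{(k+1)a}$, and take $\pi,\bar h,\psi$ from Lemma 3.1. Each step moves points by at most $a(R+\ell)$, so second moments are bounded up to time $\tau$, uniformly in $a$ and $m$.

Use (5), the identity $P_k=(\mathrm{id}+a\nabla\psi)\sharp P$, and Taylor's formula. They give
$$\begin{aligned}
H(P)-H(P_k)&\le a\,\mathbb E_PL\psi,\\
F(P)-F(P_k)&\le\mathbb E_P\bar h-\mathbb E_{P_k}\bar h\le-a\,\mathbb E_P[\nabla\bar h\cdot\nabla\psi]+Ca^2,\\
\mathbb E_{P_k}g_{ka}-\mathbb E_Pg&\le a\,\mathbb E_P[\nabla g\cdot\nabla\psi-\partial_tg]+C'a^2.
\end{aligned}\tag{12}$$
Here $C'$ depends on $\Phi$ only through $R$.

Add the first two lines and twice the third. Substitute $\psi=\bar w+g+U$, where $\bar w=\bar h-g$, and use (2). The terms $\nabla g\cdot\nabla\bar w$ cancel, leaving
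$$\frac{Z_{k+1}-Z_k}a\le\mathbb E_P\big[L\bar w-\partial_tg-|\nabla\bar w|^2-\nabla\bar w\cdot\nabla U\big]+Ca.\tag{13}$$

**Step 3: the diffusion inequality.** For each optimal $h$, equations (2) and (3) give
$$\mathbb E_{\hat P_h}Lw_h=-\mathbb E_{\hat P_h}[\nabla w_h\cdot\nabla h],\qquad\mathbb E_{\hat P_h}\partial_tg=-\mathbb E_{\hat P_h}[\nabla w_h\cdot\nabla(g+U)].$$
Consequently,
$$\mathbb E_P[Lw_h-\partial_tg]=\mathbb E_{\hat P_h}\big[-|\nabla w_h|^2+\nabla w_h\cdot\nabla U\big]+\langle Lh\rangle_h-\langle u\rangle_h .$$
By Lemma 3.2(1) and (10), the last two terms sum to at most $\kappa+Z_{k+1}$. Integrating against $\pi$ and inserting into (13) gives
$$\frac{Z_{k+1}-Z_k}a\le-A^2-B^2+\ell N+Z_{k+1}+\kappa+Ca,\tag{14}$$
where
$$A=\|r\nabla\bar w\|,\qquad B^2=\int\|r_h\nabla w_h\|^2d\pi,\qquad N=\Big\|r^2\nabla\bar w-\int r_h^2\nabla w_h\,d\pi\Big\|_{L^1(\mu)}.$$

**Step 4: the drift term.** Fix one optimal $h_*$. Write $r_*=r_{h_*}$ and $B_*^2=\int\|r_*\nabla w_h\|^2d\pi$. Jensen's inequality, (11) and $|\nabla w_h|\le R+G$ give
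$$\|r_*\nabla\bar w\|\le B_*\le B+(R+G)\sqrt\kappa .$$
The vector field in $N$ equals
$$(r^2-r_*^2)\nabla\bar w+\int(r_*^2-r_h^2)\nabla w_h\,d\pi .$$
By Cauchy–Schwarz and (11),
$$\begin{aligned}N&\le2\sqrt{Z_{k+1}}\,(A+B_*)+\sqrt\kappa\,(B_*+B)\\&\le\big(2\sqrt{Z_{k+1}}+\sqrt\kappa\big)\big(A+2B+(R+G)\sqrt\kappa\big).\end{aligned}$$
Put $X=\ell(2\sqrt{Z_{k+1}}+\sqrt\kappa)$. Three applications of Young's inequality give
$$\ell N-A^2-B^2\le\tfrac32X^2+(R+G)^2\kappa\le12\ell^2Z_{k+1}+\big(3\ell^2+(R+G)^2\big)\kappa .$$

**Step 5: iteration.** Inequality (14) becomes
$$Z_{k+1}-Z_k\le a(\lambda Z_{k+1}+b),\qquad b=\big(1+3\ell^2+(R+G)^2\big)\kappa+Ca .$$
Equivalently, $(1-a\lambda)(Z_{k+1}+b/\lambda)\le Z_k+b/\lambda$. For $a\lambda\le1/2$ this yields $Z_k\le e^{2\lambda\tau}(Z_0+b/\lambda)$. Moreover,
$$Z_0+b/\lambda\le2D_0+\varepsilon+\big(2+(R+G)^2\big)\kappa+Ca .$$
The theorem follows from $D_k\le2Z_k$ and $(2+(R+G)^2)\kappa\le4(1+R+G)^6/m$. ∎

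### A.5 Proof of Corollary 4.4

Fix $\delta>0$. By (1), there is $\varphi\in C_c^\infty$ such that $v_0=e^\varphi/\mathbb E_Qe^\varphi$ satisfies $\mathcal D(P_0\|v_0Q)\le\delta$. By reversibility, the flow from $v_0Q$ is $\rho_t'=v_tQ$, where $v_t(x)=\mathbb E\,v_0(X_t^x)$ and
$$dX_t=-(X_t+\nabla U(X_t))\,dt+\sqrt2\,dW_t .$$

The derivatives of $x\mapsto X_t^x$ are bounded by deterministic constants on $[0,\tau]$. Hence $v$ has bounded spatial derivatives of every order, and it lies between two positive constants. It solves $\partial_tv=Lv-\nabla U\cdot\nabla v$, whose coefficients grow at most linearly. Thus $\rho'$ is tame, with $g=\log v-U$.

The functions $g$ and $g-u$ are jointly continuous and grow at most linearly. Their time slices therefore form a compact subset of the $\|\cdot\|_*$-closure of $C_c^\infty$. By universality, their distance to $\operatorname{co}\Phi_j$ tends to zero uniformly in $t$. Since $\rho_t'\le\|v_0\|_\infty Q$ and $Q$ has Gaussian tails, the error $\varepsilon_j$ in (6) tends to zero.

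Theorem 4.3 now gives
$$\limsup_{j\to\infty}\ \limsup_{a\to0}\ \max_{ka\le\tau}\mathcal D(P_k^{j,a}\|\rho_{ka}')\le4e^{2\lambda\tau}\delta .$$
Also $\mathcal D(\rho_t\|\rho_t')\le\delta$ by data processing. Apply Pinsker's inequality to both bounds and let $\delta\to0$, noting that $\lambda$ does not depend on $\delta$. ∎

### A.6 Proof of Proposition 4.5

Suppose first that $\Phi$ is regular. Step 1 of Section A.4 applies unchanged with $u=Lg$. The first and third lines of (12), together with (2), give
$$\frac{D_{k+1}-D_k}a\le\int\mathbb E_P[Lw_h+\nabla g\cdot\nabla w_h]\,d\pi+C'a .$$
By (3), the integrand equals
$$-\|r_h\nabla w_h\|^2+\langle Lh\rangle_h-\langle Lg\rangle_h+\langle\nabla g\cdot\nabla w_h\rangle_h .$$
Since $|r^2-r_h^2|\le2r_h|r-r_h|+(r-r_h)^2$, the last term is at most
$$\|r_h\nabla w_h\|^2+G(R+2G)\|r-r_h\|^2 .$$
Lemma 3.2(1), (10), (11) and $Z\le2D+\kappa+\varepsilon$ therefore give
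$$\frac{D_{k+1}-D_k}a\le\frac{\lambda'}2(2D_{k+1}+\kappa+\varepsilon)+\kappa+C'a .$$
Iterating as in Step 5 proves the bound.

For a general $\Phi$, let $\gamma_\delta=\mathcal N(0,\delta I_n)$ and
$$\Phi_\delta=\{(\phi*\gamma_\delta)(\theta\,\cdot+z):\phi\in\Phi,\ 0<\theta\le1,\ z\in\mathbb R^n\}.$$
This family is regular, movable and $R$-Lipschitz. Each element of either family is within $R\sqrt{n\delta}$, uniformly, of an element of the other. Hence the surrogates converge uniformly and the errors $\varepsilon$ converge as $\delta\to0$.

The iterates for $\Phi_\delta$ can be coupled to $P_0$ with displacement at most $\tau(R+\ell)$, so they are precompact in $W_2$. Every limit solves (4) for $\Phi$. By lower semicontinuity it satisfies the stated bound, and so consists of absolutely continuous measures.

This solution is the only one. Indeed, $F$ is convex under mixtures, and by Brenier's theorem $W_2^2(\cdot,P_k)$ is strictly convex under mixtures when $P_k$ has a density. ∎

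### A.7 Proof of Proposition 5.1

Let $E$ be the span of $1,\phi_1,\dots,\phi_N$. If $LE\subset E$, then by symmetry of $L$ the space $E$ is spanned by eigenfunctions of $L$ in $L^2(\mu)$. These are polynomials, and Lipschitz polynomials are affine. Hence some $\phi\in E$ has $L\phi\notin E$.

By linear independence, there is $\chi\in C_c^\infty$ with $|\chi|\le1/2$ that is orthogonal to $E$ in $L^2(\mu)$ and satisfies $\mathbb E_\mu[\chi L\phi]>0$. For small $s>0$, put
$$h=s\phi-\log\mathbb E_\mu e^{s\phi},\qquad P_0=(e^h+\chi)\mu .$$
Then $h\in K$, and $P_0$ is a probability measure of finite entropy. It has the same moments on $E$ as $e^h\mu$, so by concavity $h$ is its optimal discriminator. For small $s$,
$$\mathbb E_{P_0}Lh=s\,\mathbb E_\mu[\chi L\phi]-I(h)>0,$$
because $I(h)=O(s^2)$. The claim follows from (9). ∎

### A.8 Proof of Proposition 5.2

We have $J(q,P_0)=H(P_0)-\mathcal D(P_0\|\nu_q)$, where $\nu_q\propto e^q\mu$. Since $\operatorname{co}\Phi$ is compact and consists of Lipschitz functions,
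$$\max_{q\in\operatorname{co}\Phi}J(q,P_0)<H(P_0).$$
By (1), there is $\varphi\in C_c^\infty$ for which $J(\varphi,P_0)$ exceeds this maximum. By continuity and compactness, there are $\gamma>0$, $\beta_0\in(0,1)$ and $\delta_0\in(0,\delta]$ such that
$$J((1-\beta)q+\beta\varphi,P)\le J(\varphi,P)-\gamma\tag{15}$$
whenever $q\in\operatorname{co}\Phi$, $0\le\beta\le\beta_0$ and $W_2(P,P_0)\le\delta_0$.

Let $c=R+\ell+\|\nabla\varphi\|_\infty$, and choose $\omega>0$ so small that
$$4n\sqrt\omega<\gamma,\qquad\frac{\beta_0}{2\sqrt\omega}>c,\qquad(2\pi\sqrt n+1)\,\omega\le\delta_0 .$$
Define
$$\phi_*(x)=\varphi(x)+\sqrt\omega\sum_{i=1}^n\sin(x_i/\omega),\qquad a_0=\frac{\omega}{c+\sqrt{n/\omega}} .$$

Every discriminator in the enlarged class has the form $(1-\beta)q+\beta\phi_*$, with $q\in\operatorname{co}\Phi$ and $\beta\in[0,1]$. The class contains $\phi_*$ itself. Replacing $\varphi$ by $\phi_*$ changes each side of (15) by at most $2n\sqrt\omega$. Thus, when $W_2(P,P_0)\le\delta_0$, every optimal $h$ has $\beta>\beta_0$. Since $\cos1>1/2$, it follows that
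$$\begin{aligned}\partial_i(h+U)&>0&&\text{if }\operatorname{dist}(x_i,\,2\pi\omega\mathbb Z)\le\omega,\\ \partial_i(h+U)&<0&&\text{if }\operatorname{dist}(x_i,\,\pi\omega+2\pi\omega\mathbb Z)\le\omega.\end{aligned}\tag{16}$$

Let $X_0\sim P_0$ and $X_{k+1}=T(X_k)$, using the map of Lemma 3.1 at each step. For $a\le a_0$ we have $|X_{k+1}-X_k|\le\omega$. Let $b_i^+$ be the first point of $2\pi\omega\mathbb Z$ above $X_{0,i}$, and let $b_i^-$ be the last point of $\pi\omega+2\pi\omega\mathbb Z$ below it. We claim that almost surely $X_{k,i}\in[b_i^-,b_i^+]$ for all $k$ and $i$.

Suppose this holds at step $k$. Then $|X_{k+1}-X_0|\le(2\pi\sqrt n+1)\omega\le\delta_0$. So (16) holds for every discriminator optimal for $P_{k+1}$, and hence for the potential $\psi$ of this step. If $X_{k+1,i}>b_i^+$, this coordinate is within $\omega$ of $b_i^+$, and
$$X_{k,i}=X_{k+1,i}+a\,\partial_i\psi(X_{k+1})>b_i^+,$$
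a contradiction. The lower endpoint is treated in the same way. The claim follows by induction and gives $W_2(P_k,P_0)\le\delta$. ∎

### A.9 Proof of Proposition 5.3

Apply Lemma 3.1 with $U=0$ and $K=\{h-\mathbb E_Qf^*(h):h\in\mathcal H\}$. Let $h$ be optimal for $P=P_{k+1}$. Compare it with $h(\cdot+z)$ and average over $z\sim\mathcal N(0,2sI_n)$. This gives
$$\mathbb E_P[e^{s\Delta}h-h]\le\int f^*(h)\,(e^{s\Delta}Q-Q)\,dx\le sB\|\Delta Q\|_{L^1}.$$
Dividing by $s$ and letting $s\to0$ yields $\mathbb E_P\Delta h\le B\|\Delta Q\|_{L^1}$. Integrate against $\pi$, apply the first inequality in (5), and sum over the steps. ∎
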